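\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark*}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{GuardedCoreSVD: Relative-Error SVD from a Near-Optimal Number of Uniformly Sampled Rows and Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the leading $r$ singular vectors of a matrix are $(\mu,\nu)$-incoherent. We give a method that reads $O(\mu r\varepsilon^{-1}\log(2r/\varepsilon))$ uniformly random rows and $O(\nu r\varepsilon^{-1}\log(2r/\varepsilon))$ uniformly random columns, and returns a rank $r$ approximation whose Frobenius error is within a factor $1+\varepsilon$ of optimal. Nothing is assumed about the remaining singular vectors or about spectral gaps. Up to the logarithm, no non-adaptive method can read fewer entries.
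\end{abstract}

\section{Introduction}

A near-optimal rank $r$ approximation of $A\in\R^{M\times N}$ can be computed from small random sketches \cite{CW,BWZ,TYUC}, but forming those sketches touches every entry of $A$. When the leading singular vectors are incoherent, one may hope that a few uniformly chosen rows and columns are enough.

Bajaj, Wang and Wang \cite{BWW} pursue this idea with SketchyCoreSVD. It builds bases from a fraction $p$ of the rows and columns, and a core from a fraction $q$. Their main theorem leaves two gaps. First, its bound exceeds the optimal error by a factor of order at least $p^{-1/2}q^{-1}$, which grows with $M$ and $N$ when the sample sizes are fixed. Second, its core sample size depends on the coherences $\mu',\nu'$ of the computed bases. The authors observe $\mu'=O(\mu)$ and $\nu'=O(\nu)$ in experiments and leave a theoretical bound open.

Other analyses of uniform sampling have one of the same two gaps.\footnote{Appendix~\ref{app:prior} compares these results and credits the techniques used here.} The relative-error bounds of \cite{MTJ,WZZ} depend on the coherence of the sampled submatrices, and the factor in \cite{CD} grows with the dimensions. For matrices of rank exactly $r$ the optimal sample size is known \cite{XJZ,HH,Har}. The difficulty for general matrices is the tail, which may be coherent and may have singular values as large as $\sigma_r(A)$. Our contributions are as follows.
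\begin{itemize}
\item A method, GuardedCoreSVD, that closes both gaps (Theorem~\ref{thm:main}). For fixed $\varepsilon$ it attains the factor $1+\varepsilon$ from $O(\mu r\log 2r)$ rows and $O(\nu r\log 2r)$ columns, the order that \cite{BWW} already needs for its bases alone.
\item A lower bound that matches the dependence on $\mu,\nu,r,\varepsilon$ up to one logarithm (Theorem~\ref{thm:lower}).
\item An example in which $\mu'$ and the error of SketchyCoreSVD are unbounded in terms of $\mu,\nu$ and the sketch sizes, so that a change of algorithm is necessary (Theorem~\ref{thm:fail}).
\end{itemize}

\section{Algorithm}

\subsection{GuardedCoreSVD}

For a matrix $K$, we write $K_i$ for its $i$th row, $[[K]]_r$ for its rank $r$ truncated SVD, and $\Pi_K$ for the projector onto its range. All projectors are orthogonal. For symmetric $K$, $K_+$ is its positive part.

The inputs are $r$, incoherence bounds $\mu,\nu\ge1$, sample sizes $m\le M$ and $n\le N$, and a failure probability $\delta\le1/2$. Put
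$$
\eta=\max\Big\{\frac{\mu r}{m},\frac{\nu r}{n}\Big\},\qquad \ell=64\log\frac{r}{\eta\delta},\qquad \rho=64\eta\ell .
$$
We require $\eta\le1$ and $\rho\le1$. The subroutines \textsc{Trim} and \textsc{Weigh} are described after the main steps.

\begin{enumerate}
\item Building sketches.

Draw independent $S_1,S_2\in\R^{m\times M}$ and $T_1,T_2\in\R^{n\times N}$. Their rows are independent, uniformly random standard basis vectors, scaled by $\sqrt{M/m}$ and $\sqrt{N/n}$ respectively. Record $C=AT_1^*$, $R=S_1A$, $AT_2^*$ and $S_2A$.

\item Computations.
\begin{enumerate}
\item \emph{Scale.} Let $\Gamma=C^*C$. For $t>0$, let $\Lambda_t$ minimize
\begin{equation}\label{eq:sdp}
\tr(\Gamma-tI-\Lambda)_++4\eta\tr\Lambda\quad\text{over diagonal }\Lambda\succeq0,
\end{equation}
and let $\Pi_t$ project onto the range of $(\Gamma-tI-\Lambda_t)_+$. Start from $t=\sigma_r(C)^2$, returning zero if this vanishes, and halve $t$ until
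\begin{equation}\label{eq:stop}
\rank\Pi_t+2\eta\tr(\Lambda_t)/t\ge r .
\end{equation}
Call the final value $\hat t$, and set $\theta=8\sqrt{\hat t}$.

\item \emph{Strong directions.} Set $Y=[[C\Pi_{\theta^2}]]_r$ and $r_0=\rank Y$.

\item \emph{Initial approximation.} Let $Y'=(Y,\sqrt\rho\,C)$ and $W=\textsc{Trim}([[Y']]_r)$. Set $X=W(S_1W)^\dagger R$ and write $B=A-X$.

\item \emph{Bases.} Let $d$ and $d'$ count the singular values of $C$ and of $R$ above $\theta/64$, each count clipped to $[r,\,r+\lceil r/\eta\rceil]$. Let $Q$ hold the first $d$ left singular vectors of $C$, and $P$ the first $d'$ right singular vectors of $R$.

\item \emph{Core.} Set
\begin{align*}
(D',G')&=\textsc{Weigh}(P,B^*,2\theta,T_2), & B'&=B(D'-I)PG'^{-1/2},\\
(D,G)&=\textsc{Weigh}(Q,(B,B'),7\theta,S_2), & \tilde A&=X+DB+BD'-DBD'.
\end{align*}

\item \emph{Selection.} Using only $Q$ and $Y$, fix a subspace $\mathcal W\subseteq\range Q$ of dimension $d-r_0$ orthogonal to $\range Y$. Put $\beta=42\theta$. Among projectors of rank $r-r_0$ with range in $\mathcal W$, let $\Pi_{\rm sel}$ maximize
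$$
f(\Pi)=\|\Pi\tilde AP(I+G')^{-1/2}\|_F^2-2\beta^2g(\Pi),\qquad g(\Pi)=\tr(\Pi QGQ^*).
$$
Since $f$ is linear in $\Pi$, this is an eigenproblem of order $d-r_0$.

\item \emph{Output.} With $\hat\Pi=\Pi_Y+\Pi_{\rm sel}$, return $\hat A=\hat\Pi(X+DB)$ in factored form.
\end{enumerate}
\end{enumerate}

\noindent$\textsc{Trim}(K)$. Drop the right factor of the compact SVD of $K$, so that $K=O\Sigma_K$. In each row of $O$ longer than $2\sqrt{\mu r/M}$, keep entries from the left until the norm equals $2\sqrt{\mu r/M}$, shrinking the last kept entry as needed, and zero the rest. Call the result $\tilde O$ and put $\tilde K=\tilde O\Sigma_K$. Let $\mathcal X$ be spanned by the eigenvectors of $\tilde K^*\tilde K-K^*K/4$ with nonnegative eigenvalues. Return an orthonormal basis of $\tilde K\mathcal X$.

\medskip\noindent$\textsc{Weigh}(Q,K,b,S)$. Let $\alpha=m/(M\ell)$, with $n,N$ in place of $m,M$ on the column side. Let $q_i=Q_i^*$. For an index set $H$, put
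$$
G_H=\rho I+\sum_{i\in H}q_iq_i^*,\qquad \omega(H)=\sum_{i\in H}q_i^*G_H^{-1}q_i .
$$
Use Lemma~\ref{lem:heavy} to find $H$, depending only on $Q$, such that
\begin{equation}\label{eq:H}
q_i^*G_H^{-1}q_i\le\alpha\quad(i\notin H),\qquad \alpha|H|\le16\,\omega(H).
\end{equation}
Set $\gamma_i=1$ on $H$ and $\gamma_i=\min\{1,\|K_i\|^2/(\alpha b^2)\}$ elsewhere. Let $J$ be the diagonal indicator of $\{i:\gamma_i<1\}$. Return
$$
D=JS^*S,\qquad G=G_H+\sum_{i\notin H}(S^*S)_{ii}\,\gamma_iq_iq_i^* .
$$

\textsc{Weigh} needs only the sampled rows of $K$, and $D,D'$ are supported on sampled indices. Thus the method reads nothing outside the sampled rows and columns, and $X,B,\tilde A$ are never formed in full. We assume exact arithmetic, exact SVDs at their usual cost, and exact solutions of \eqref{eq:sdp}. The costs are then as follows.

\begin{center}
\begin{tabular}{|l|l|}\hline
Entries read and stored & at most $2(mN+nM)$\\\hline
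Semidefinite programs \eqref{eq:sdp}, each of order $n$ & $O(\log(r/\eta))$\\\hline
All other operations & $O((M+N)(m+n)^2\log^2(M+N))$\\\hline
\end{tabular}
\end{center}

\subsection{Theoretical Guarantees}

Let $A$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_r>0$. Write
$$
L=[[A]]_r=U\Sigma V^*,\qquad E=A-L,\qquad \tau=\|E\|_F^2,\qquad \kappa=\eta\ell\tau .
$$
Our only assumption on $A$ is the one made in \cite{BWW}.

\begin{definition}
$[[A]]_r$ is $(\mu,\nu)$-incoherent if $\|U_i\|^2\le\mu r/M$ and $\|V_j\|^2\le\nu r/N$ for all $i,j$.
\end{definition}

We expose the samples in the order $T_1,S_1,T_2,S_2$. In Theorem~\ref{thm:range} and in Appendices \ref{app:range} and \ref{app:main}, $x\lesssim y$ and $x=O(y)$ mean $|x|\le c\delta^{-j}y$, where $c$ is absolute and $j$ is the number of samples exposed so far. Each sample adds one layer of Markov's inequality, and every estimate is linear in the earlier ones. We call $K$ \emph{$b$-bounded} if $K=K^{(1)}+K^{(2)}$ with $\|K^{(1)}\|_2\le b$ and $\|K^{(2)}\|_F^2\lesssim\kappa$.

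The first theorem describes what the first two samples provide.

\begin{theorem}\label{thm:range}
Suppose $[[A]]_r$ is $(\mu,\nu)$-incoherent. With probability at least $1-\delta/2$, the following hold.
\begin{enumerate}
\item[(i)] $\|E\|_2\le\theta/\sqrt8$ and $\|(I-\Pi_U)\Pi_Y\|_F^2\lesssim\kappa/\theta^2$. Moreover $L=YZ+L_0+F$, where $\|Z\|_2\le\sqrt2$, $L_0=\Pi_UL_0\Pi_V$, $\|L_0\|_2\le\sqrt2\,\theta$ and $\|F\|_F^2\lesssim\kappa$.
\item[(ii)] $B$ is $2\theta$-bounded and $\|B\|_F^2\lesssim\tau$.
\item[(iii)] $\|(I-\Pi_Q)U\|_F^2+\|(I-\Pi_P)V\|_F^2\lesssim\kappa/\theta^2$ and $\max\{d,d'\}-r\lesssim\tau/\theta^2$.
\end{enumerate}
\end{theorem}

\begin{remark*}
The bases $Q$ and $P$ may be fully coherent. The matrices $G$ and $G'$ measure how unreliable the estimated core is in each direction, and $f$ discounts each direction accordingly. The leading singular vectors lose little from this discount because they are incoherent.
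\end{remark*}

\begin{theorem}\label{thm:main}
Suppose $[[A]]_r$ is $(\mu,\nu)$-incoherent. The output $\hat A$ has rank at most $r$, and with probability at least $1-\delta$,
$$
\|A-\hat A\|_F^2\le\Big(1+c\,\delta^{-4}\,\eta\log\frac r{\eta\delta}\Big)\|A-[[A]]_r\|_F^2 ,
$$
where $c$ is an absolute constant. In particular, for fixed $\delta$ and any $\varepsilon\in(0,1]$, the factor $1+\varepsilon$ is attained with
$$
m=O\Big(\frac{\mu r}{\varepsilon}\log\frac{2r}\varepsilon\Big),\qquad n=O\Big(\frac{\nu r}{\varepsilon}\log\frac{2r}\varepsilon\Big).
$$
\end{theorem}

\begin{remark*}
If these sizes exceed $M$ or $N$, one simply reads all of $A$. No estimate of $\tau$ or $\sigma_{r+1}$ is needed. There are trade-offs relative to \cite{BWW}: the sampled rows and columns are stored without Gaussian compression, small semidefinite programs must be solved, and the dependence on $1/\delta$ is polynomial.
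\end{remark*}

\section{Hard Examples}

We report no numerical experiments, and our constants are chosen for the proofs rather than for practice. Two families of matrices, analyzed in Appendix~\ref{app:examples}, put Theorem~\ref{thm:main} in context.

\subsection{Noisy Block Matrices}

\begin{theorem}\label{thm:lower}
Fix integers $r\ge1$ and $\mu,\nu\ge4$, and $\varepsilon\in(0,1/16]$. Let $M$ and $N$ be sufficiently large multiples of $\mu r$ and $\nu r$. Suppose a randomized method chooses $h$ positions before seeing $A$ and reads only those. Suppose that, whenever $[[A]]_r$ is $(\mu,\nu)$-incoherent, it returns with probability at least $1/2$ a matrix $\hat A$ of rank at most $r$ with $\|A-\hat A\|_F^2\le(1+\varepsilon)\tau$. Then
$$
h\ge\frac{(\mu N+\nu M)\,r}{256\,\varepsilon}.
$$
\end{theorem}

For fixed $\varepsilon$, $r\ge2$ and $\mu=\nu$, the logarithm is needed too. Exact recovery of rank $r$ matrices with probability $9/10$ already takes $\Omega(\min\{MN,\mu r(M+N)\log r\})$ non-adaptive entries \cite[Corollary~3]{Har}. We do not know whether $\varepsilon^{-1}\log(2r/\varepsilon)$ can be replaced by $\varepsilon^{-1}+\log r$.

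\subsection{A Coherent Tail}

\begin{theorem}\label{thm:fail}
Run SketchyCoreSVD \cite{BWW} with Gaussian maps, sketch sizes $s>k>r$, and sampling ratios $p,q$. For every $K>0$ there is a matrix $A$ with $(4,4)$-incoherent $[[A]]_r$ such that, with probability at least $1-2p-q^2$, the computed column basis has coherence $\mu'\ge M/(2k)$ and the final error exceeds $K\|A-[[A]]_r\|_F$.
\end{theorem}

\appendix
\section{Algorithms Based on Subsampling}\label{app:prior}

The table lists guarantees for general matrices from uniformly sampled rows and columns, at constant failure probability and without constant factors. Here $\mu_C$ is the coherence of the span of the sampled columns.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}\hline
 & Sample sizes & Error factor & Output rank\\\hline
\cite[Cor.~7]{MTJ} & $n=\nu r\varepsilon^{-2}\log N$, $m=\mu_Cn\varepsilon^{-2}\log M$ & $1+\varepsilon$ & up to $n$\\\hline
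\cite[Thm.~1.2]{CD} & $m=n=\mu r\log(M+N)$, for $\mu=\nu$ & $\sqrt{MN}/m$ (spectral) & up to $n$\\\hline
\cite[Thm.~2]{BWW} & $\mu r\log r$, $\nu r\log r$; core $\mu'k\log k$, $\nu'k\log k$ & $p^{-1/2}q^{-1}$ & $r$\\\hline
Theorem~\ref{thm:main} & $\mu r\varepsilon^{-1}\log(2r/\varepsilon)$, $\nu r\varepsilon^{-1}\log(2r/\varepsilon)$ & $1+\varepsilon$ & $r$\\\hline
\end{tabular}
\end{center}

The bound of \cite{CD} needs a threshold of order $\sigma_{r+1}$ as input. For positive semidefinite matrices, \cite{BCW} obtains relative error from $\tilde O(Nr/\varepsilon)$ adaptively chosen entries, without incoherence.

Several of our tools adapt earlier ideas. Lemma~\ref{lem:barrier} uses the barrier method of \cite{BSS}, in the style of \cite{CNW,CMP}. Controlling a Gram matrix by an optimized diagonal, as in \eqref{eq:sdp}, follows the Pietsch factorization viewpoint of \cite{Tr09}. Shortening rows to restore incoherence is familiar from matrix completion \cite{KMO}. The set $H$ is related to the reweighting of \cite{CLM} and to exchange methods for D-optimal design. The matrix $\tilde A$ has the form of a doubly robust estimator \cite{RRZ}, and $f$ is a form of variance penalization \cite{MP}.

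\section{Proof of Theorem \ref{thm:range}}\label{app:range}

Call an event \emph{likely} if it fails with probability at most $\delta/100$, given the samples exposed earlier. This appendix and the next each use fewer than 50 likely events, and we work on their intersection. From here on $p=m/M$, so that $\|U_i\|^2\le\eta p$. Statements about rows hold equally for columns. We begin with four lemmas.

\begin{lemma}\label{lem:conc}
Let $S$ be distributed as $S_1$.
\begin{enumerate}
\item[(a)] For fixed $O,K$, we have $\E\|O^*(S^*S-I)K\|_F^2\le p^{-1}\sum_i\|O_i\|^2\|K_i\|^2$.
\item[(b)] Let $\xi_1,\dots,\xi_m$ be independent copies of a random matrix $\xi$ with $k\le2r/\eta$ rows. Suppose $\|\xi\|_2\le b/\ell$, and both $m\E\xi\xi^*$ and $m\E\xi^*\xi$ have norm at most $b^2/\ell$. Then $\|\sum_j\xi_j-m\E\xi\|_2\le b/2$ is likely.
\item[(c)] If $O$ has at most $r$ orthonormal columns and $\|O_i\|^2\le16\eta p$ for all $i$, then $\frac12I\preceq O^*S^*SO\preceq\frac32I$ is likely.
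\end{enumerate}
\end{lemma}
\begin{proof}
For (a), bound the variance of each independent summand by its second moment. For (b), we use \cite[Theorem~7.3.1]{Tr15}. It says that a sum of independent centered matrices of norm at most $a$, whose two variance matrices are dominated by $V_1,V_2$, has norm at least $x\ge\sqrt v+a/3$ with probability at most
$$
4\,\frac{\tr V_1+\tr V_2}{v}\exp\Big(\frac{-x^2/2}{v+ax/3}\Big),\qquad v=\max\{\|V_1\|_2,\|V_2\|_2\}.
$$
Take $V_1=(b^2/\ell)I_k$, $V_2=m\E\xi^*\xi$, $a=2b/\ell$ and $x=b/2$. Then $\tr V_2\le\tr V_1$, and the bound is at most $8ke^{-3\ell/32}\le16\eta^5\delta\le\delta/100$. For (c), apply (b) to $\xi=O_i^*O_i/p$ with $i$ uniform and $b=1$, using $16\eta\le1/\ell$.
\end{proof}

Write $C=L_c+E_c$, where $L_c=LT_1^*$ and $E_c=ET_1^*$.

\begin{lemma}\label{lem:barrier}
There is a random diagonal $\Lambda_0\succeq0$ with $E_c^*E_c\preceq2\sigma_{r+1}^2I+\Lambda_0$ and $\E\tr\Lambda_0\le2\tau$.
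\end{lemma}

\begin{lemma}\label{lem:trim}
$W=\textsc{Trim}(K)$ has at most $\rank K$ columns, satisfies $\|W_i\|^2\le16\mu r/M$, and
$\|(I-\Pi_W)K\|_F\le4\|(I-\Pi_U)K\|_F$.
\end{lemma}

Let $\tilde V=T_1V$, let $\Pi_0$ project onto its range, and put $Z=\tilde V(\tilde V^*\tilde V)^{-1}V^*$. Let $(\sqrt{\lambda_a},u_a,v_a)$, $a\le r$, be the singular triplets of $L_c$. Lemma~\ref{lem:conc}(c) gives
\begin{equation}\label{eq:embed}
L_cZ=L,\quad Z=\Pi_0Z,\quad\|Z\|_2^2\le2,\quad(\Pi_0)_{jj}\le2\eta,\quad\sigma_a^2/2\le\lambda_a\le2\sigma_a^2 .
\end{equation}
The $u_a$ span $\range U$, and the $v_a$ span $\range\Pi_0$. Since $EV=0$, we have $E_c\tilde V=E(T_1^*T_1-I)V$. Lemmas \ref{lem:conc}(a) and \ref{lem:barrier}, with Markov's inequality, therefore give
\begin{equation}\label{eq:markov}
\|E_c\|_F^2\lesssim\tau,\qquad\tr\Lambda_0\lesssim\tau,\qquad\|E_c\Pi_0\|_F^2\lesssim\kappa .
\end{equation}
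Since $U^*E=0$, we also have $\Gamma=L_c^*L_c+E_c^*E_c$.

\begin{lemma}\label{lem:sdp}
For every $t>0$, the diagonal entries of $\Pi_t$ are at most $4\eta$. Under \eqref{eq:embed} and \eqref{eq:markov}, every positive $t\ge8\sigma_{r+1}^2$ satisfies
$$
\eta\tr\Lambda_t\lesssim\kappa,\qquad\|E_c\Pi_t\|_F^2\lesssim\kappa,\qquad\rank\Pi_t\le\#\{a:\lambda_a>t/2\}+O(\kappa/t).
$$
\end{lemma}

We now prove Theorem~\ref{thm:range}.

\medskip\textbf{The scale.} If $\rank\Pi_t<r$, Weyl's inequality gives $\tr\Lambda_t\ge\sigma_r(C)^2-t$. So \eqref{eq:stop} holds once $t\le\eta\sigma_r(C)^2/r$, which bounds the number of programs solved.

It also holds whenever $t<\lambda_r/2$. Indeed, the compression of $\Lambda_t$ to $\range\Pi_0$ has trace at most $2\eta\tr\Lambda_t$. Hence it is at most $t$ on a subspace of dimension at least $r-2\eta\tr(\Lambda_t)/t$, and $\Gamma-tI-\Lambda_t$ is positive definite there. The search starts at $\sigma_r(C)^2\ge\lambda_r$, so $\hat t\ge\lambda_r/4\ge\sigma_r^2/8$. Thus $\theta^2\ge8\sigma_{r+1}^2$.

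In the other direction,
\begin{equation}\label{eq:few}
\#\{a\le r:\sigma_a^2\le\hat t/8\}\lesssim\kappa/\theta^2 .
\end{equation}
If $\hat t<8\sigma_{r+1}^2$, the set is empty. Otherwise \eqref{eq:stop} and Lemma~\ref{lem:sdp} give $\#\{a:\lambda_a\le\hat t/2\}\lesssim\kappa/\hat t$, and \eqref{eq:few} follows from $\lambda_a\le2\sigma_a^2$.

\medskip\textbf{Part (i).} Write $\Pi=\Pi_{\theta^2}$ and $\Lambda=\Lambda_{\theta^2}$. The matrix $Y$ is $C\Pi$ times a projector, and $\rank(L_c\Pi)\le r$. Hence
$$
\|(I-\Pi_U)Y\|_F\le\|E_c\Pi\|_F,\qquad\|Y-L_c\Pi\|_F\le2\|E_c\Pi\|_F ,
$$
where $\|E_c\Pi\|_F^2\lesssim\kappa$ by Lemma~\ref{lem:sdp}. Since $\Pi\Gamma\Pi\succeq\theta^2\Pi$, we have $\|Y^\dagger\|_2\le1/\theta$. This gives the bound on $\Pi_Y=YY^\dagger$.

Let $L_1=L_c(I-\Pi)Z$. The compression of $\Gamma-\theta^2I-\Lambda$ to $\range(I-\Pi)$ is negative semidefinite, and $L_c^*L_c\preceq\Gamma$. So $L_1^*L_1\preceq2\theta^2I+\Xi'$, where $\Xi'=Z^*(I-\Pi)\Lambda(I-\Pi)Z$ and
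$$
\tr\Xi'\le2\big(\|\Lambda^{1/2}\Pi_0\|_F+\|\Lambda^{1/2}\Pi\|_F\big)^2\le24\eta\tr\Lambda\lesssim\kappa .
$$
Obtain $L_0$ by clipping the singular values of $L_1$ at $\sqrt2\,\theta$. Then $L_0=\Pi_UL_0\Pi_V$ and
$\|L_1-L_0\|_F^2\le\tr(L_1^*L_1-2\theta^2I)_+\le\tr\Xi'$.
Part (i) follows with $F=(L_c\Pi-Y)Z+L_1-L_0$.

\medskip\textbf{Part (ii).} We have $\|(I-\Pi_U)Y'\|_F^2\le\|E_c\Pi\|_F^2+\rho\|E_c\|_F^2\lesssim\kappa$. By Lemma~\ref{lem:trim},
$$
\|(I-\Pi_W)Y'\|_F\le\|Y'-[[Y']]_r\|_F+4\|(I-\Pi_U)[[Y']]_r\|_F\le5\|(I-\Pi_U)Y'\|_F .
$$
Thus $\|(I-\Pi_W)Y\|_F^2\lesssim\kappa$ and $\|(I-\Pi_W)C\|_F^2\lesssim\tau$. Put $B_0=(I-\Pi_W)A$. The identity $A=(C-E_c)Z+E$ gives $\|B_0\|_F^2\lesssim\tau$. The identity $A=YZ+F+(L_0+E)$, with $\|L_0+E\|_2\le2\theta$, shows that $B_0$ is $2\theta$-bounded. Finally, $S_1$ is independent of $W$, and
$$
B_0-B=W(W^*S_1^*S_1W)^{-1}W^*(S_1^*S_1-I)B_0 .
$$
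Lemma~\ref{lem:conc}(a),(c) give $\|B_0-B\|_F^2\lesssim\eta\tau\le\kappa\le\tau$, which proves (ii).

\medskip\textbf{Part (iii).} We have $(d-r)(\theta/64)^2\le\|C-[[C]]_r\|_F^2\le\|E_c\|_F^2\lesssim\tau$. If $d$ equals its upper limit, this gives $r\lesssim\eta\tau/\theta^2$, and the trivial bound $\|(I-\Pi_Q)U\|_F^2\le r$ suffices.

Otherwise $CC^*\preceq(\hat t/64)I$ on $\range(I-\Pi_Q)$. Since $E_c^*u_a=0$,
$$
(\lambda_aI-CC^*)u_a=-\sqrt{\lambda_a}\,E_cv_a .
$$
If $\sigma_a^2>\hat t/8$, then $\lambda_a>\hat t/16$, and applying $I-\Pi_Q$ gives $\|(I-\Pi_Q)u_a\|\le4\|E_cv_a\|/(3\sqrt{\lambda_a})$. By \eqref{eq:markov}, the squares of these norms sum to $O(\kappa/\theta^2)$. The remaining indices contribute $O(\kappa/\theta^2)$ by \eqref{eq:few}. The same argument, with the row versions of \eqref{eq:embed} and \eqref{eq:markov}, applies to $P$. \qed

\subsection{Proof of Lemma \ref{lem:barrier}}

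Assume $\sigma=\sigma_{r+1}>0$, since otherwise $E=0$. The columns $x_j$ of $E_c$ are independent, with $\E x_jx_j^*=K:=EE^*/n$. Start from $O_0=\sigma^2I$ and define
$$
O_j'=O_{j-1}+K,\qquad y_j=x_j^*O_j'^{-1}x_j,\qquad O_j=O_j'-\frac{x_jx_j^*}{1+y_j}.
$$
The Sherman--Morrison formula gives $O_j^{-1}=O_j'^{-1}+O_j'^{-1}x_jx_j^*O_j'^{-1}\succ0$. Conditionally on the earlier columns, its mean is
$$
O_j'^{-1}+O_j'^{-1}KO_j'^{-1}\preceq(O_j'-K)^{-1}=O_{j-1}^{-1}.
$$
Hence $\E O_j'^{-1}\preceq\sigma^{-2}I$ and $\E y_j\le\tau/(n\sigma^2)$. From $O_n\succ0$ we get
$\sum_jx_jx_j^*/(1+y_j)\preceq\sigma^2I+EE^*\preceq2\sigma^2I$.
Equivalently, $E_c^*E_c\preceq2\sigma^2\diag(1+y_j)$. Take $\Lambda_0=2\sigma^2\diag(y_j)$. \qed

\subsection{Proof of Lemma \ref{lem:trim}}

Put $w=\sqrt{\mu r/M}$. Let $o$ be a shortened row of $O$, cut at position $a$, and let $x$ be the same row of $\Pi_UO$. Then $\|x\|\le w$, and $z=\|(o-x)\Sigma_K\|$ is the norm of that row of $(I-\Pi_U)K$. The first $a$ entries of $o$ have norm at least $2w$, so $z\ge\sigma_a(K)w$. The row of $K-\tilde K$ has norm at most
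$\|(o\Sigma_K)_{\ge a}\|\le z+\sigma_a(K)w\le2z$.
Thus $\|K-\tilde K\|_F\le2\|(I-\Pi_U)K\|_F$.

For $y\in\mathcal X$, we have $|\tilde K_iy|\le2w\|Ky\|\le4w\|\tilde Ky\|$, so $\|W_i\|\le4w$. For $y\perp\mathcal X$, we have $\|\tilde Ky\|\le\|Ky\|/2$, so $\|Ky\|\le2\|(K-\tilde K)y\|$. In both cases $\|(I-\Pi_W)Ky\|\le2\|(K-\tilde K)y\|$. Sum the squares over orthonormal bases of $\mathcal X$ and $\mathcal X^\perp$. \qed

\subsection{Proof of Lemma \ref{lem:sdp}}

The right derivative of \eqref{eq:sdp} in $\Lambda_{jj}$ at $\Lambda_t$ is $4\eta-(\Pi_t)_{jj}$, which must be nonnegative.

Now let $t\ge8\sigma_{r+1}^2$ and $\Pi_0^\perp=I-\Pi_0$. Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ twice, together with Lemma~\ref{lem:barrier},
\begin{equation}\label{eq:dom}
E_c^*E_c\preceq2\Pi_0E_c^*E_c\Pi_0+2\Pi_0^\perp(2\sigma_{r+1}^2I+\Lambda_0)\Pi_0^\perp\preceq\tfrac t2\Pi_0^\perp+4\Lambda_0+\Xi .
\end{equation}
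Here $\Xi=2\Pi_0E_c^*E_c\Pi_0+4\Pi_0\Lambda_0\Pi_0$, and $\tr\Xi\lesssim\kappa$.

Put $\varphi=\sum_a(\lambda_a-t)_+$. By \eqref{eq:dom}, the value of \eqref{eq:sdp} at $4\Lambda_0$ is at most $\varphi+O(\kappa)$. Testing with the projector onto the $v_a$ with $\lambda_a>t$, whose diagonal is at most $2\eta$, gives
$$
\tr(\Gamma-tI-\Lambda_t)_+\ge\varphi-2\eta\tr\Lambda_t .
$$
So the minimum is at least $\varphi+2\eta\tr\Lambda_t$, and $\eta\tr\Lambda_t\lesssim\kappa$.

By \eqref{eq:dom} and the diagonal bound, $\|E_c\Pi_t\|_F^2\le\frac t2\tr(\Pi_t\Pi_0^\perp)+O(\kappa)$. Therefore
\begin{align*}
\varphi-O(\kappa)&\le\tr\big(\Pi_t(\Gamma-tI)\big)=\sum_a(\lambda_a-t)\|\Pi_tv_a\|^2-t\tr(\Pi_t\Pi_0^\perp)+\|E_c\Pi_t\|_F^2\\
&\le\varphi-\frac t2\Big[\sum_{\lambda_a\le t/2}\|\Pi_tv_a\|^2+\tr(\Pi_t\Pi_0^\perp)\Big]+O(\kappa).
\end{align*}
The bracket is thus $O(\kappa/t)$, which gives the last two claims. \qed

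\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Two lemmas describe \textsc{Weigh}.

\begin{lemma}\label{lem:heavy}
A set $H$ satisfying \eqref{eq:H} can be found deterministically in at most $cMd^2\log^2M$ operations.
\end{lemma}

\begin{lemma}\label{lem:weigh}
Fix $b>0$, a $b$-bounded $K$ with $\|K\|_F^2\lesssim\tau$, and $Q$ with $d\le2r/\eta$ orthonormal columns, where $d-r\lesssim\tau/b^2$. Fix rank $r$ projectors $\Pi'\preceq\Pi_Q$ and $\Pi''$, each satisfying $\|(I-\Pi_U)\Pi\|_F^2\lesssim\kappa/b^2$. Let $(D,G)=\textsc{Weigh}(Q,K,b,S)$ for a fresh sample $S$, and put $\Phi=G^{-1/2}Q^*(D-I)$. On an intersection of six likely events:
\begin{enumerate}
\item[(a)] $\rho I\preceq G\preceq3I$ and $\tr(\Pi'Q(G-\rho I)Q^*)\lesssim\kappa/b^2$;
\item[(b)] $\Phi K$ is $3b$-bounded and $\|\Phi K\|_F^2\lesssim\tau$;
\item[(c)] $\|\Pi''(D-I)K\|_F^2\lesssim\kappa$.
\end{enumerate}
\end{lemma}

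Condition on $T_1,S_1$ and on the conclusions of Theorem~\ref{thm:range}. We will use that $\|(I-\Pi)\Pi'\|_F=\|(I-\Pi')\Pi\|_F$ for projectors of equal rank.

\medskip\textbf{A comparison subspace.} Choose an $r$-dimensional subspace of $\range Q$ containing $\range(\Pi_QU)$, and let $\Pi_{U'}$ be its projector. Define $\Pi_{V'}$ likewise from $P$ and $V$. By Theorem~\ref{thm:range}(iii),
\begin{equation}\label{eq:close}
\|(I-\Pi_U)\Pi_{U'}\|_F^2+\|(I-\Pi_V)\Pi_{V'}\|_F^2\lesssim\kappa/\theta^2 .
\end{equation}
The intersection $\mathcal W\cap\range\Pi_{U'}$ has dimension at least $r-r_0$. Let $\Pi_{\rm cmp}$ project onto an $(r-r_0)$-dimensional subspace of it, and put $\Pi^\natural=\Pi_Y+\Pi_{\rm cmp}$. This projector has rank $r$, and $\|(I-\Pi_U)\Pi^\natural\|_F^2\lesssim\kappa/\theta^2$. Since $(I-\Pi^\natural)L=(I-\Pi^\natural)(\Pi_UL_0+F)$ and $LE^*=0$,
\begin{equation}\label{eq:cmp}
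\|(I-\Pi^\natural)A\|_F^2=\|(I-\Pi^\natural)L\|_F^2+\|(I-\Pi^\natural)E\|_F^2\le\tau+O(\kappa).
\end{equation}

\textbf{The error in the core.} Apply Lemma~\ref{lem:weigh} on the column side with $\Pi'=\Pi''=\Pi_{V'}$. It shows that $B'$ is $6\theta$-bounded and $\|B'\|_F^2\lesssim\tau$, so $(B,B')$ is $7\theta$-bounded. Condition on $T_2$, and apply the lemma on the row side with $\Pi'=\Pi_{U'}$ and $\Pi''=\Pi^\natural$. Then $\Phi B$ and $\Phi B'$ are $(\beta/2)$-bounded.

Split the SVD of $\Phi B'$ as $Z_1+Z_2$, where $Z_2$ carries the singular values above $\beta$. Mirsky's inequality gives $\sum_a(\sigma_a(\Phi B')-\beta/2)_+^2\lesssim\kappa$. Hence $\beta\|Z_2\|_*\le\|Z_2\|_F^2\lesssim\kappa$, where $\|\cdot\|_*$ is the nuclear norm. Since $A-\tilde A=(D-I)B(D'-I)$,
$$
\Pi_Q(A-\tilde A)P=QG^{1/2}Z_1G'^{1/2}+\Delta,\qquad\|Z_1\|_2\le\beta,\qquad\theta\|\Delta\|_*+\|\Delta\|_F^2\lesssim\kappa .
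$$

\textbf{Bounds for $f$.} Let $\Pi$ be any projector with range in $\mathcal W$. Put
$$
A^{(1)}=\Pi\tilde AP,\qquad A^{(2)}=\Pi(AP-\Delta),\qquad A^{(3)}=\Pi QG^{1/2}Z_1 .
$$
Then $A^{(2)}=A^{(1)}+A^{(3)}G'^{1/2}$ and $\|A^{(3)}\|_F^2\le\beta^2g(\Pi)$. The matrices
$$
\begin{pmatrix}I\\-G'^{1/2}\end{pmatrix}(I+G')^{-1/2}\quad\text{and}\quad\begin{pmatrix}(I+G')^{1/2}\\G'^{1/2}\end{pmatrix}(I+2G')^{-1/2}
$$
have orthonormal columns. Consequently,
\begin{align*}
\|A^{(1)}(I+G')^{-1/2}\|_F^2&\le\|A^{(2)}\|_F^2+\|A^{(3)}\|_F^2,\\
\|A^{(2)}(I+2G')^{-1/2}\|_F^2&\le\|A^{(1)}(I+G')^{-1/2}\|_F^2+\|A^{(3)}\|_F^2 .
\end{align*}
As $\Pi Y=0$, we have $\Pi A=\Pi(L_0+E)+\Pi F$. So replacing $A^{(2)}$ by $\Pi AP$ changes either squared norm by at most $4\theta\|\Delta\|_*+2\|F\|_F\|\Delta\|_F+\|\Delta\|_F^2\lesssim\kappa$. With $\Theta=I-P(I+2G')^{-1}P^*$, we obtain
\begin{equation}\label{eq:sandwich}
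\|\Pi A\|_F^2-\|\Pi A\Theta^{1/2}\|_F^2-3\beta^2g(\Pi)-O(\kappa)\le f(\Pi)\le\|\Pi A\|_F^2-\beta^2g(\Pi)+O(\kappa).
\end{equation}

\textbf{The selected subspace.} Subtract from $\Pi_{\rm sel}$ and $\Pi_{\rm cmp}$ the projector onto the intersection of their ranges. Call the results $\Pi_+$ and $\Pi_-$, respectively. The intersection has dimension at least $2(r-r_0)-(d-r_0)$, so $\rank\Pi_-\le d-r$. By optimality and linearity, $f(\Pi_+)\ge f(\Pi_-)$.

We bound the two losses in \eqref{eq:sandwich} at $\Pi_-$. Since $\Pi_-\preceq\Pi_{U'}$, Lemma~\ref{lem:weigh}(a) and Theorem~\ref{thm:range}(iii) give
$$
g(\Pi_-)\le\rho(d-r)+\tr(\Pi_{U'}Q(G-\rho I)Q^*)\lesssim\kappa/\theta^2 .
$$
Next let $\Omega=\Pi_-L_0\Pi_{V'}$. By \eqref{eq:close}, the matrix
$$
\Pi_-A-\Omega=\Pi_-L_0\Pi_V(I-\Pi_{V'})+\Pi_-(I-\Pi_U)E+\Pi_-F
$$
has squared Frobenius norm $O(\kappa)$. We have $0\preceq\Theta\preceq I$ and $\Theta\preceq I-\Pi_P+2PG'P^*$. Also $\Omega^*\Omega\preceq2\theta^2\Pi_{V'}$ and $\rank\Omega\le d-r$. Hence
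$$
\|\Omega\Theta^{1/2}\|_F^2\le4\theta^2\big[\rho(d-r)+\tr(\Pi_{V'}P(G'-\rho I)P^*)\big]\lesssim\kappa ,
$$
and so $\|\Pi_-A\Theta^{1/2}\|_F^2\lesssim\kappa$. Now \eqref{eq:sandwich} gives $\|\Pi_+A\|_F^2-\beta^2g(\Pi_+)\ge\|\Pi_-A\|_F^2-O(\kappa)$. Since $\hat\Pi=\Pi^\natural-\Pi_-+\Pi_+$, this and \eqref{eq:cmp} yield
\begin{equation}\label{eq:proj}
\|(I-\hat\Pi)A\|_F^2+\beta^2g(\Pi_+)\le\tau+O(\kappa).
\end{equation}

\textbf{The output.} We have $A-\hat A=(I-\hat\Pi)A-\hat\Pi(D-I)B$, and the two terms are orthogonal. Since $\hat\Pi\preceq\Pi^\natural+\Pi_+$,
$$
\|\hat\Pi(D-I)B\|_F^2\le\|\Pi^\natural(D-I)B\|_F^2+\|\Pi_+QG^{1/2}\Phi B\|_F^2\le\tfrac12\beta^2g(\Pi_+)+O(\kappa).
$$
The last step uses Lemma~\ref{lem:weigh}(c) and the $(\beta/2)$-boundedness of $\Phi B$. Adding \eqref{eq:proj} gives $\|A-\hat A\|_F^2\le\tau+O(\kappa)$. Four samples have been exposed, so the excess is at most $c\delta^{-4}\eta\ell\tau$. \qed

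\subsection{Proof of Lemma \ref{lem:heavy}}

Call $q_i^*G_H^{-1}q_i$ the score of $i$, and start from $H=\emptyset$. Sweep through the indices, inserting each one whose current score exceeds $\alpha$. Scores only fall during this sweep, so the first condition of \eqref{eq:H} holds at its end. Stop if the second also holds. Otherwise sweep through $H$, deleting each index whose current score is below $\alpha/8$, and repeat. A sweep costs a constant times $Md^2$ operations with rank-one updates.

Let $\Psi=\log\det(G_H/\rho)-\alpha|H|/2$, and note that $1/M\le\alpha\le1$ and $1/M\le\rho\le1$. An insertion raises $\Psi$ by at least $\alpha/6$, and a deletion raises it by at least $\alpha/4$. If $x_a\in[0,1]$ are the eigenvalues of $G_H-\rho I$, then $\omega(H)=\sum_ax_a/(\rho+x_a)$. So $\omega$ is monotone in $H$, and $\Psi\le2\omega(H)\log(1+1/\rho)$.

Scores only rise during a deletion sweep, so its survivors $H'$ satisfy
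$$
\alpha|H'|/8\le\omega(H')\le\omega(H)<\alpha|H|/16 .
$$
More than half of $H$ is deleted, and $\Psi$ rises by at least $\alpha|H|/8>2\omega(H)$. Each unsuccessful round therefore multiplies $\Psi$ by at least $1+1/\log(1+1/\rho)$. After the first insertion, $\alpha/6\le\Psi\le d\log(1+1/\rho)$. Hence there are at most $c\log^2M$ rounds. \qed

\subsection{Proof of Lemma \ref{lem:weigh}}

Let $\gamma=\diag(\gamma_i)$, which does not depend on $S$, and let $1_H$ be the diagonal indicator of $H$. For $\Pi\in\{\Pi',\Pi''\}$ and diagonal $0\preceq w\preceq I$,
\begin{equation}\label{eq:mass}
\tr(\Pi w)\le2\|w^{1/2}\Pi_U\|_F^2+2\|(I-\Pi_U)\Pi\|_F^2\le2\eta p\tr w+O(\kappa/b^2).
\end{equation}
The matrix $I-\rho G_H^{-1}$ has trace $\omega(H)$ and is dominated both by $I$ and by $Q^*1_HQ/\rho$. Splitting its trace along $Q^*\Pi'Q$ gives $\omega(H)\le d-r+\tr(\Pi'1_H)/\rho$. Since $\eta p=\rho\alpha/64$, \eqref{eq:H} and \eqref{eq:mass} give
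$$
\eta p|H|\le\rho\,\omega(H)/4\le\rho(d-r)/4+\eta p|H|/2+O(\kappa/b^2).
$$
So $\eta p|H|\lesssim\kappa/b^2$. Also $\eta p\sum_{i\notin H}\gamma_i\le\eta\ell\|K\|_F^2/b^2\lesssim\kappa/b^2$. By \eqref{eq:mass},
\begin{equation}\label{eq:gamma}
\tr(\Pi'\gamma)+\tr(\Pi''\gamma)\lesssim\kappa/b^2 .
\end{equation}

(a) Put $\bar G=\E G=\rho I+Q^*\gamma Q$, $\bar Q=Q\bar G^{-1/2}$ and $\bar q_i=\bar Q_i^*$. Then $\bar Q^*\gamma\bar Q\preceq I$. Since $\bar G\succeq G_H$, we have $\|\bar q_i\|^2\le\alpha$ for $i\notin H$. Apply Lemma~\ref{lem:conc}(b) to $\xi=1_{\{i\notin H\}}\gamma_i\bar q_i\bar q_i^*/p$, with $i$ uniform. It gives $\bar G/2\preceq G\preceq3\bar G/2\preceq3I$. The bound $G\succeq\rho I$ holds by definition. The trace in (a) is nonnegative with mean $\tr(\Pi'\gamma)$, so \eqref{eq:gamma} and Markov's inequality bound it.

(b) We have $\Phi=G^{-1/2}\bar G^{1/2}\bar\Phi$, where $\|G^{-1/2}\bar G^{1/2}\|_2\le\sqrt2$ and
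$$
\bar\Phi=\bar Q^*J(S^*S-I)-\bar Q^*(I-J).
$$
The first term has mean zero, and the second has norm at most 1 because $I-J\preceq\gamma$. By Lemma~\ref{lem:conc}(a), $\E\|\bar\Phi K'\|_F^2\le2\|K'\|_F^2$ for every fixed $K'$.

Obtain $K^{(1)}$ by clipping the singular values of $K$ at $b$. This is the nearest matrix of norm at most $b$, so $\|K-K^{(1)}\|_F^2\lesssim\kappa$. Markov's inequality gives $\|\Phi K\|_F^2\lesssim\tau$ and $\|\Phi(K-K^{(1)})\|_F^2\lesssim\kappa$.

Since $K^{(1)}$ is $K$ times a contraction, $\|K^{(1)}_i\|^2\le\|K_i\|^2=\gamma_i\alpha b^2$ whenever $J_{ii}=1$. Thus $\xi=J_{ii}\bar q_iK_i^{(1)}/p$ satisfies $\|\xi\|_2\le b/\ell$ and
$$
m\E\xi\xi^*\preceq(b^2/\ell)\,\bar Q^*\gamma\bar Q,\qquad m\E\xi^*\xi\preceq(K^{(1)})^*K^{(1)}/\ell .
$$
Lemma~\ref{lem:conc}(b) gives $\|\bar\Phi K^{(1)}\|_2\le b/2+b$, and hence $\|\Phi K^{(1)}\|_2\le3b$.

(c) Write $D-I=J(S^*S-I)-(I-J)$. Lemma~\ref{lem:conc}(a) gives $\E\|\Pi''J(S^*S-I)K\|_F^2\le(b^2/\ell)\tr(\Pi''\gamma)$. Moreover $\|\Pi''(I-J)K\|_F^2\le2b^2\tr(\Pi''\gamma)+O(\kappa)$. Conclude with \eqref{eq:gamma} and Markov's inequality. \qed

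\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:fail}}\label{app:examples}

\subsection{Proof of Theorem \ref{thm:lower}}

Choose $M_0=4M/\mu$ rows and $N_0=4N/\nu$ columns uniformly, and split the chosen rows into $r$ equal groups. A \emph{cell} is the intersection of a group $a$ with a chosen column $j$. Give each cell an independent parameter $x_{aj}$, uniform on $[-1,1]$, and fill it with independent signs of mean $x_{aj}$. All other entries of $A$ are zero. Let $\bar A$ be the mean of $A$ given the cells and parameters. It has rank at most $r$. Below, $o(1)$ is in probability as $M,N\to\infty$.

The law of large numbers gives $\sigma_r(\bar A)^2=(1/3+o(1))M_0N_0/r$. The expected sum of fourth powers of the singular values of $A-\bar A$ is $O(M_0N_0(M_0+N_0))$, so $\|A-\bar A\|_2^2=o(M_0N_0)$. Thus $\sigma_r(A)^2\ge M_0N_0/(4r)$ with probability tending to one. In that case $\|U_i\|^2\le\|A_i\|^2/\sigma_r(A)^2\le\mu r/M$, and similarly for $V$.

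We have $\tau\le M_0N_0$ and $\tau\le\|A-\bar A\|_F^2$. Since $\rank(\hat A-\bar A)\le2r$,
\begin{equation}\label{eq:low}
\|A-\hat A\|_F^2-\tau\ge\|\hat A-\bar A\|_F^2-2\langle A-\bar A,\hat A-\bar A\rangle\ge\tfrac12\|\hat A-\bar A\|_F^2-4r\|A-\bar A\|_2^2 .
\end{equation}

Let $\bar k$ be the average number of queried positions per cell. Its mean is $4h/(\mu rN)$, so $\bar k\le16h/(\mu rN)$ with probability at least $3/4$. Condition on the cells and on the method's randomness. In a cell with $k$ queries, the posterior of $(x_{aj}+1)/2$ is a Beta law, and the posterior variance of $x_{aj}$ has mean $2/(3(k+2))$. The cells are independent. By Jensen's and Chebyshev's inequalities, the average posterior variance is at least $2/(3(\bar k+2))-o(1)$.

Given the observations, the parameters remain independent. Averaging $\hat A$ over each cell and clipping to $[-1,1]$ can only bring it closer to $\bar A$. A second use of Chebyshev's inequality therefore gives
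$$
\frac{\|\hat A-\bar A\|_F^2}{M_0N_0}\ge\frac2{3(\bar k+2)}-o(1).
$$
For large $M,N$, all these events and the method's success occur together with positive probability. Then \eqref{eq:low} forces $\bar k+2\ge1/(4\varepsilon)$. Hence $\bar k\ge1/(8\varepsilon)$ and $h\ge\mu rN/(128\varepsilon)$. The transposed construction gives $h\ge\nu rM/(128\varepsilon)$. Average the two bounds. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

Choose orthonormal $u_1,\dots,u_k\in\R^M$ that vanish in the first coordinate and have entries of size at most $2/\sqrt M$, such that any $k$ rows of $(u_1,\dots,u_k)$ other than the first are independent. A small generic perturbation of a cosine basis on the last $M-1$ coordinates will do. Choose $v_1,\dots,v_k\in\R^N$ likewise. For $0<\zeta\le1$, put
$$
A_0=3\sum_{a\le r}u_av_a^*+\sum_{r<a<k}u_av_a^*,\qquad A=A_0+e_1v_k^*+u_ke_1^*+\zeta u_kv_k^* .
$$
The matrix $A-A_0$ has norm at most 2 and is orthogonal to $A_0$ on both sides. So $[[A]]_r$ is the first sum, it is $(4,4)$-incoherent, and $\tau\le k+1$.

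The matrix $A'=A_0+\zeta^{-1}(e_1+\zeta u_k)(e_1+\zeta v_k)^*$ has rank $k$ and differs from $A$ only in entry $(1,1)$. SketchyCoreSVD reads that entry with probability at most $2p+q^2$, and otherwise behaves exactly as on $A'$. Each of its index sets has at least $s>k$ elements, so its sketches of $A'$ have rank $k$ almost surely. Its bases then span the column and row spaces of $A'$, and its initial approximation equals $A'$.

The first row of the column basis has squared norm $1/(1+\zeta^2)\ge1/2$, so $\mu'\ge M/(2k)$. The output $[[A']]_r$ has norm at least $1/\zeta$, while $\|A\|_F$ stays bounded. Taking $\zeta$ small proves the claim. \qed

\end{document}
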